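\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning in Herding Mean Field Games:\\ A Short Proof of Finite-Time Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

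\begin{document}
\maketitle

\begin{abstract}
We study \texttt{ASAC-MFG}, the single-loop actor-critic algorithm of Zeng, Bhatt, Koppel and Ganesh for stationary mean field games. Their main theorem bounds its best squared error on a $\kappa$-herding game by $\Ocal(k^{-1/2}\log^3k+\kappa)$ after $k$ Markovian samples. We give a short, self-contained proof for the same algorithm under the same assumptions. One summation-by-parts identity removes both the gradient averaging and the Markovian noise. The four errors can then be bounded one after another, with no joint Lyapunov function and no mixing-time argument. The resulting bound, $\Ocal(k^{-1/2}+\min\{\kappa^2,1\})$, is sharper in both terms. The proof also repairs a step of the original analysis concerning the projection of the critic.
\end{abstract}

\section{INTRODUCTION}

Mean field games (MFGs) model a large population of identical agents through one representative agent who reacts to the population's state distribution \citep{huang2006,lasry2007}. When the dynamics are unknown, a learner has to estimate this distribution, evaluate its policy and improve the policy, all from samples. \citet{zeng2025}, henceforth ZBKG, do all three along one trajectory with their algorithm \texttt{ASAC-MFG}. Their Theorem~1 gives its convergence rate on a class of games that they call herding.

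\medskip\noindent\textbf{The existing proof} uses six propositions and ten lemmas. Its length has three sources.

\noindent$\bullet$ \textit{Averaged directions.} The iterates move along running averages of sampled operators. Three recursions bound the distance between these averages and the mean operators.

\noindent$\bullet$ \textit{Markovian samples.} Each of these recursions needs a comparison with an auxiliary Markov chain whose control is frozen for one mixing time.

\noindent$\bullet$ \textit{Coupling.} The errors enter one another's recursions. They are combined in a seven-term Lyapunov function, and six coefficients must be made non-positive together.

\medskip\noindent We show that all three steps can be avoided.

\subsection{Main Contributions}

\begin{enumerate}
\item We give a short proof of Theorem~1 of ZBKG. We never estimate the distance between an averaged direction and its mean operator. Only their inner products with slowly varying vectors matter, and one identity (Proposition~\ref{prop:avg}) relates these for all variables at once. We also compare each iterate with a target that depends on the policy alone. This makes the system of errors triangular, apart from one feedback term that is absorbed at the end.

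\item The same argument gives a stronger statement (Table~\ref{tab}). The logarithms disappear and the error floor drops from $\kappa$ to $\kappa^2$. The critic and mean field step sizes need no separation, and only the condition on the actor step size depends on the game.

\item The original proof treats the projection onto a ball as non-expansive in a seminorm in which it can expand (Remark~\ref{rem:proj}). We close this gap without changing the algorithm or enlarging the ball.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & ZBKG & This paper\\
\midrule
Averaging and Markovian noise & three recursions, three auxiliary chains & one identity\\
Coupling of the errors & joint Lyapunov function & successive substitution\\
Bound & $k^{-1/2}\log^3k+\kappa$ & $k^{-1/2}+\min\{\kappa^2,1\}$\\
\bottomrule
\end{tabular}
\caption{The two analyses of \texttt{ASAC-MFG}.}\label{tab}
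\end{table}

\subsection{Related Work}

The model, the algorithm and the error metrics are those of ZBKG. So is the use of the herding condition to turn a policy gradient step into an ascent step for the population's reward. We know of no other proof of their theorem. The averaging step in the algorithm comes from \citet{doan2024} and \citet{zengdoan2024a}. \citet{zengdoan2024b} extend it to any number of strongly monotone equations, again using a Lyapunov function that contains the averaging errors and a mixing-time argument.

Our key identity combines two known devices. The first is summation by parts on a running average, which \citet[Lemma~1]{alacaoglu2020} use for projected Adam-type methods with a constant averaging weight. The second is the Poisson equation for controlled Markovian noise \citep{metivier1984,benveniste1990}. It is used for finite-time bounds by \citet{karimi2019} and, for projected two-time-scale schemes without averaged directions, by \citet{singh2026}.

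The remaining tools are also classical. Projections are handled as in the dynamic regret bound of \citet{zinkevich2003}. The coercivity of the average-reward temporal difference operator modulo constants appears in \citet{tsitsiklis1999} and \citet{zhang2021}. Closing a loop of inequalities between time-averaged errors is the small-gain approach to actor-critic methods of \citet{olshevsky2023} and \citet{chen2023}. We prove what we need of these tools. Beyond elementary facts, the only result we quote is the policy gradient theorem.

\section{FORMULATION}

An MFG has finite state and action spaces $\Scal$ and $\Acal$, a transition kernel $\Pcal^\mu(s'\mid s,a)$ and a reward $r(s,a,\mu)\in[0,1]$. The mean field $\mu$ lies in the simplex $\Delta_\Scal$. Vector norms are Euclidean, $e_s$ is the indicator vector of $s$, and $\1$ is the all-ones vector. For a policy $\pi\in\Delta_\Acal^\Scal$, let
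\[
P^{\pi,\mu}(s,s')=\sum_a\pi(a\mid s)\Pcal^\mu(s'\mid s,a),\qquad r^{\pi,\mu}(s)=\sum_a\pi(a\mid s)r(s,a,\mu),
\]
and let $\nu^{\pi,\mu}$ be the stationary distribution of the row-stochastic matrix $P^{\pi,\mu}$. The average reward and the differential value function are
\[
J(\pi,\mu)=\ip{\nu^{\pi,\mu}}{r^{\pi,\mu}},\qquad V^{\pi,\mu}=\sum_{j\ge0}(P^{\pi,\mu})^j\big(r^{\pi,\mu}-J(\pi,\mu)\1\big).
\]
The mean field $\mu^\star(\pi)$ induced by $\pi$ is the solution of $\mu=\nu^{\pi,\mu}$. The assumptions of Section~\ref{sec:main} make all these objects well defined.

\subsection{Herding MFGs}

Write $\ell(\pi)=J(\pi,\mu^\star(\pi))$ for the reward when the whole population plays $\pi$.

\begin{definition}[ZBKG]
An MFG is $\kappa$-herding, for $\kappa\ge0$, if there is $\rho\in(0,\infty)$ such that
\begin{equation}\label{eq:herding}
\ell(\pi)-\ell(\pi')\le\rho\big(J(\pi,\mu^\star(\pi))-J(\pi',\mu^\star(\pi))\big)+\kappa\|\pi-\pi'\|\qquad\text{for all }\pi,\pi'.
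\end{equation}
\end{definition}

\section{ALGORITHM}

The algorithm maintains $x=(\theta,\hat\mu,\hat V,\hat J)$. The parameter $\theta$ defines the softmax policy $\pi_\theta(a\mid s)\propto\exp\theta(s,a)$. The other components estimate the mean field, the value function and the average reward. Given a gain $c_J>0$, a transition $(s,a,s')$ defines the sampled operator $\Phi(x;s,a,s')=(F,H,G^V,G^J)$ by
\begin{align*}
F&=\big(r(s,a,\hat\mu)+\hat V(s')-\hat V(s)\big)\nabla_\theta\log\pi_\theta(a\mid s), & H&=e_s-\hat\mu,\\
G^V&=\big(r(s,a,\hat\mu)-\hat J+\hat V(s')-\hat V(s)\big)e_s, & G^J&=c_J\big(r(s,a,\hat\mu)-\hat J\big).
\end{align*}
Algorithm~\ref{alg} moves $x$ along a running average $m=(f,h,g^V,g^J)$ of these samples. The maps $\Pi_{\Delta_\Scal}$, $\Pi_{B_V}$ and $\Pi_{[0,1]}$ are the Euclidean projections onto the simplex, the centered ball of radius $B_V$ and the unit interval.

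\begin{algorithm}[ht]
\caption{\texttt{ASAC-MFG} \citep{zeng2025}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from any $\theta_0,\hat V_0,\hat J_0,s_0$, any $\hat\mu_0\in\Delta_\Scal$, and $m_0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $a_t\sim\pi_{\theta_t}(\cdot\mid s_t)$ and $s_{t+1}\sim\Pcal^{\hat\mu_t}(\cdot\mid s_t,a_t)$.
\STATE $\theta_{t+1}=\theta_t+\alpha_tf_t$,\quad $\hat\mu_{t+1}=\Pi_{\Delta_\Scal}(\hat\mu_t+\xi_th_t)$.
\STATE $\hat V_{t+1}=\Pi_{B_V}(\hat V_t+\beta_tg_t^V)$,\quad $\hat J_{t+1}=\Pi_{[0,1]}(\hat J_t+\beta_tg_t^J)$.
\STATE $m_{t+1}=(1-\lambda_t)m_t+\lambda_t\Phi(x_t;s_t,a_t,s_{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bar\Phi(x)=(\bar F,\bar H,\bar G^V,\bar G^J)$ be the mean of $\Phi$ when $s\sim\nu^{\pi_\theta,\hat\mu}$, $a\sim\pi_\theta(\cdot\mid s)$ and $s'\sim\Pcal^{\hat\mu}(\cdot\mid s,a)$. The block $\bar F$ depends only on $(\theta,\hat\mu,\hat V)$. For fixed $\mu$ the game is an ergodic Markov decision process (MDP), and the policy gradient theorem \citep{sutton1999} states that
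\begin{equation}\label{eq:pg}
\nabla_\theta J(\pi_\theta,\mu)=\bar F(\theta,\mu,V^{\pi_\theta,\mu}).
\end{equation}

\section{ASSUMPTIONS \& FINITE-TIME ANALYSIS}\label{sec:main}

We work under Assumptions 1--3 of ZBKG.

\begin{assump}[Ergodicity]\label{as:erg}
For all $\pi\in\Delta_\Acal^\Scal$ and $\mu\in\Delta_\Scal$, the chain $P^{\pi,\mu}$ is irreducible and aperiodic. Every row of $(P^{\pi,\mu})^j$ is within $C_0C_1^j$ of $\nu^{\pi,\mu}$ in total variation, for constants $C_0\ge1$ and $C_1\in(0,1)$.
\end{assump}

\begin{assump}[Estimability]\label{as:nu}
For some $\delta\in(0,1)$ and all $\pi$, the map $\mu\mapsto\nu^{\pi,\mu}$ is $\delta$-Lipschitz.
\end{assump}

\begin{assump}[Regularity]\label{as:lip}
The maps $\mu\mapsto r(s,a,\mu)$, $\mu\mapsto\Pcal^\mu(\cdot\mid s,a)$, $(\pi,\mu)\mapsto\nu^{\pi,\mu}$ and $\pi\mapsto\mu^\star(\pi)$ are $L$-Lipschitz, and $\|V^{\pi,\mu}\|\le B_V$ for all $\pi,\mu$.
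\end{assump}

ZBKG state the condition on $\Pcal^\mu$ as a one-step bound for two initial distributions and two policies. Taking a common initial state and a common deterministic policy gives the form above, up to the choice of norm. Their theorem lists only the first two assumptions, but its proof invokes the third, which also defines the radius $B_V$ in the algorithm.

\subsection{Main Results}

Let $\Pi_\perp$ be the orthogonal projection onto $\1^\perp$. The error metrics are
\begin{align*}
\varepsilon_t^\pi&=\big\|\nabla_\theta J(\pi_{\theta_t},\mu)|_{\mu=\mu^\star(\pi_{\theta_t})}\big\|^2, & \varepsilon_t^\mu&=\|\hat\mu_t-\mu^\star(\pi_{\theta_t})\|^2,\\
\varepsilon_t^V&=\|\Pi_\perp(\hat V_t-V^{\pi_{\theta_t},\hat\mu_t})\|^2, & \varepsilon_t^J&=(\hat J_t-J(\pi_{\theta_t},\hat\mu_t))^2.
\end{align*}
By the \emph{problem constants} we mean $|\Scal|$, $|\Acal|$, $C_0$, $C_1$, $\delta$, $L$, $B_V$, $\rho$, $c_J$ and the coercivity constant $\gamma>0$ of Lemma~\ref{lem:drift}.

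\begin{thm}\label{thm:main}
Let a $\kappa$-herding MFG satisfy Assumptions~\ref{as:erg}--\ref{as:lip}. There are $\eta\in(0,1]$ and $C<\infty$, depending only on the problem constants, with the following property. Run Algorithm~\ref{alg} with positive step sizes $(\lambda_t,\alpha_t,\beta_t,\xi_t)=(\lambda_0,\alpha_0,\beta_0,\xi_0)/\sqrt{t+1}$, where
\begin{equation}\label{eq:steps}
\lambda_0\le1,\qquad\max\{\xi_0,\beta_0,c_J\beta_0\}\le\lambda_0/8,\qquad\alpha_0\le\eta\min\{\xi_0,\beta_0\}.
\end{equation}
Then for all $k\ge1$,
\[
\frac1k\sum_{t=1}^k\E[\varepsilon_t^\pi+\varepsilon_t^\mu+\varepsilon_t^V+\varepsilon_t^J]\le\frac K{\sqrt k}+C\min\{\kappa^2,1\},
\]
where $K$ depends only on the problem constants, the step size constants and the initial values.
\end{thm}

Since $\min\{\kappa^2,1\}\le\kappa$, it follows that for all $k\ge1$,
\[
\min_{t<k}\E[\varepsilon_t^\pi+\varepsilon_t^\mu+\varepsilon_t^V+\varepsilon_t^J]\le\Ocal\Big(\frac1{\sqrt{k+1}}+\kappa\Big).
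\]
This is the conclusion of Theorem~1 of ZBKG, without its factor $\log^3(k+1)$ and without its requirement that $k$ exceed a mixing time. The proof is in Appendix~\ref{app:thm}.

\begin{remark}[Step sizes]
The conditions in Appendix~B.2 of ZBKG imply $\lambda_0\le1/4$ and $\xi_0\le\beta_0\le\lambda_0/(72(1+c_J))$, so they give the first two conditions in \eqref{eq:steps}. They also imply $\alpha_0\le\xi_0/L_V$. Here $L_V$ is a Lipschitz constant whose value ZBKG leave unspecified and which may be replaced by any larger number. With $L_V\ge1/\eta$, every choice of step sizes that they allow satisfies \eqref{eq:steps}. Like $L_V$, the threshold $\eta$ is not evaluated numerically.
\end{remark}

\begin{remark}[The critic's projection]\label{rem:proj}
The first inequality in the proof of Proposition~5 of ZBKG uses $\|\Pi_\perp(\Pi_{B_V}y-V^{\pi,\mu})\|\le\|\Pi_\perp(y-V^{\pi,\mu})\|$. This can fail. If $V^{\pi,\mu}$ is non-constant and $y=V^{\pi,\mu}+c\1$ lies outside the ball, the right side is zero and the left side is positive. We apply the projection inequality in the full Euclidean norm instead. This produces an extra term involving the mean of $\hat V_t$, and Proposition~\ref{prop:offset} is needed only to bound that term.
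\end{remark}

\section{ACTOR-CRITIC ALGORITHM FOR MARKOV DECISION PROCESSES}

If $r$ and $\Pcal$ do not depend on $\mu$, then $\hat\mu_t$ has no effect on the other iterates. Algorithm~\ref{alg} is then an actor-critic method for an MDP with average reward $J_{\rm MDP}$. Theorem~\ref{thm:main} removes the logarithms from Corollary~2 of ZBKG as well.

\begin{cor}\label{cor:mdp}
For an MDP satisfying Assumptions~\ref{as:erg} and~\ref{as:lip}, with the step sizes of Theorem~\ref{thm:main},
\[
\frac1k\sum_{t=1}^k\E\|\nabla_\theta J_{\rm MDP}(\pi_{\theta_t})\|^2=\Ocal(k^{-1/2}).
\]
The same holds if the term $-\hat V(s)$ is omitted from $F$, as in Algorithm~2 of ZBKG.
\end{cor}

\section{CONCLUSION}

The convergence of \texttt{ASAC-MFG} follows from one averaging identity and four pointwise inequalities for the mean operators. The identity requires only bounded Lipschitz updates and a uniformly ergodic chain with a Lipschitz kernel. It may therefore also shorten the analysis of other single-loop methods with averaged directions.

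\appendix

\section{Notations and Frequently Used Identities}

Throughout, \eqref{eq:steps} holds for some $\eta\in(0,1]$, which is chosen at the end of Appendix~\ref{app:thm}. The letter $C$ denotes constants that depend only on the problem constants. In particular they do not depend on $\eta$, $\kappa$ or the step sizes. Constants in $\Ocal(\cdot)$ are deterministic. They may also depend on the step size constants and the initial values, but not on $t$, $k$ or $\kappa$.

For $t\ge1$ the iterate $x_t$ lies in
\[
\Xcal=\mathbb R^{|\Scal||\Acal|}\times\Delta_\Scal\times\{V:\|V\|\le B_V\}\times[0,1],
\]
and we consider only such $t$. A function on $\Xcal$ is \emph{regular} if it is bounded by $C$ and $C$-Lipschitz. We identify a function $\psi$ on $\Xcal$ with the process $\psi_t=\psi(x_t)$.

The targets $\mu^\star=\mu^\star(\pi_\theta)$, $\ell=\ell(\pi_\theta)$ and $V^\star=\Pi_\perp V^{\pi_\theta,\mu^\star}$ depend on $\theta$ alone. Define $z=(z^\mu,z^J,z^V,z^\pi)$ by
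\[
z^\mu=\mu^\star-\hat\mu,\qquad z^J=\ell-\hat J,\qquad z^V=V^\star-\Pi_\perp\hat V,\qquad z^\pi=\nabla_\theta J(\pi_\theta,\mu)|_{\mu=\mu^\star}.
\]
Let $c=\ip{\1}{\hat V}/|\Scal|$ be the mean of the critic, and put $(\bar\alpha,\bar\beta,\bar\xi)=(\alpha_0,\beta_0,\xi_0)/\lambda_0$.

\subsection{Time Averages}

For a process $w$ and a horizon $k\ge1$, define
\[
\dot w_t=\frac{w_{t+1}-w_t}{\lambda_t},\qquad\Av w=\frac1k\sum_{t=1}^k\E w_t.
\]
We write $X\approx Y$ if $|X-Y|=\Ocal(k^{-1/2})$, and $X\lessapprox Y$ if $X\le Y+\Ocal(k^{-1/2})$. Any process of size $\Ocal(\lambda_t)$ has average $\approx0$.

Call $w$ \emph{slow} if $w$ and $\dot w$ are both $\Ocal(1)$. For a slow scalar process $W$, Abel summation with the increasing weights $1/\lambda_t$ gives $|\sum_{t=1}^k\dot W_t|\le2\sup_t|W_t|/\lambda_k=\Ocal(\sqrt k)$. If $v$ and $w$ are slow, then so is $W=\ip vw$, with $\dot W=\ip{\dot v}w+\ip v{\dot w}+\lambda_t\ip{\dot v}{\dot w}$. Hence slow processes obey the summation-by-parts rules
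\begin{equation}\label{eq:parts}
\Av\dot W\approx0,\qquad\Av\ip v{\dot w}\approx-\Av\ip{\dot v}w,\qquad\Av\ip w{\dot w}\approx0.
\end{equation}

The process $m$ is slow, since it is a convex combination of bounded vectors and $\dot m=\Phi-m$. Since projections are non-expansive,
\begin{equation}\label{eq:speed}
\dot\theta=\bar\alpha f,\qquad\|\dot{\hat\mu}\|\le\bar\xi\|h\|,\qquad\|\dot{\hat V}\|\le\bar\beta\|g^V\|,\qquad|\dot{\hat J}|\le\bar\beta|g^J|.
\end{equation}
So every regular function of $x_t$ is slow.

\subsection{Supporting Lemmas}

Both lemmas are deterministic. They are proved in Appendix~\ref{app:lemmas}.

\begin{lem}\label{lem:reg}
The functions $\bar\Phi$, $J(\pi_\theta,\hat\mu)$, $\nabla_\theta J(\pi_\theta,\hat\mu)$, $V^{\pi_\theta,\hat\mu}$, the three targets and $z$ are regular. There are regular functions $u(\cdot,s)$ such that, for all $x\in\Xcal$ and $s\in\Scal$,
\begin{equation}\label{eq:poisson}
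\E_{a\sim\pi_\theta(\cdot\mid s),\,s'\sim\Pcal^{\hat\mu}(\cdot\mid s,a)}\big[\Phi(x;s,a,s')+u(x,s')-u(x,s)\big]=\bar\Phi(x).
\end{equation}
\end{lem}

The next lemma bounds each error by a drift term $\Psi$ and by the errors listed before it.

\begin{lem}\label{lem:drift}
There is $\gamma>0$ such that $\ip v{\operatorname{diag}(\nu^{\pi,\mu})(I-P^{\pi,\mu})v}\ge\gamma\|v\|^2$ for all $\pi,\mu$ and all $v\perp\1$. On $\Xcal$,
\begin{align}
\Psi^\mu&:=\ip{z^\mu}{\bar H}-\bar\xi\|\bar H\|^2\ \ge\ \tfrac{1-\delta^2}2\|z^\mu\|^2,\label{eq:dmu}\\
\Psi^J&:=z^J\bar G^J-\bar\beta|\bar G^J|^2\ \ge\ \tfrac{c_J}2|z^J|^2-C\|z^\mu\|^2,\label{eq:dJ}\\
\Psi^V&:=\ip{z^V}{\bar G^V}-\bar\beta\|\bar G^V\|^2\ \ge\ \tfrac\gamma4\|z^V\|^2-C(\|z^\mu\|^2+|z^J|^2),\label{eq:dV}\\
\Psi^\pi&:=\ip{z^\pi}{\bar F}\ \ge\ \tfrac12\|z^\pi\|^2-C(\|z^\mu\|^2+\|z^V\|^2).\label{eq:dpi}
\end{align}
Moreover, $|\bar G^J|\le C(\|z^\mu\|+|z^J|)$ and $\|\bar\Phi\|\le C\|z\|$.
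\end{lem}

\section{Proof of Main Theorem}\label{app:thm}

\subsection{Intermediate Results}

Let $\Fcal_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$. Both $x_t$ and $m_t$ are adapted to this filtration. The following identity is the only place where the randomness of the samples is analyzed.

\begin{prop}[Averaging identity]\label{prop:avg}
Let $d$ be one of the blocks $f,h,g^V,g^J$ of $m$, and let $\bar D$ be the matching block of $\bar\Phi$. For every slow adapted process $w$,
\begin{equation}\label{eq:key}
\Av\ip w{\bar D}\approx\Av\ip{w-\dot w}d.
\end{equation}
Consequently $\Av\|d\|^2\lessapprox\Av\|\bar D\|^2$.
\end{prop}

We use it to bound the averages of the drift terms. Set
\[
Q=\|z\|^2+\|m\|^2,\qquad q=\Av Q,\qquad R=\eta q+\kappa\sqrt q.
\]

\begin{prop}[Policy]\label{prop:policy}
We have $-\dot\ell\le C\bar\alpha(Q+\kappa\sqrt Q)+\Ocal(\lambda_t)$ and $\Av\Psi^\pi\lessapprox CR$.
\end{prop}

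\begin{prop}[Projected iterates]\label{prop:proj}
We have $\Av\Psi^\mu\lessapprox CR$, $\Av\Psi^J\lessapprox CR$ and $\Av\Psi^V\lessapprox CR+\Av[c\,\bar G^J]/c_J$.
\end{prop}

\begin{prop}[Mean of the critic]\label{prop:offset}
We have $\Av[c\,\bar G^J]\lessapprox CR+\Av\big[\|m\|(|z^J|+|g^J|)\big]$.
\end{prop}

The propositions are proved in Appendix~\ref{app:props}.

\subsection{Proof of Theorem~\ref{thm:main}}

We average \eqref{eq:dmu}--\eqref{eq:dpi} in order. By Proposition~\ref{prop:proj}, the first two give
\[
\Av\|z^\mu\|^2\lessapprox CR,\qquad\Av|z^J|^2\lessapprox CR.
\]
Proposition~\ref{prop:avg} and Lemma~\ref{lem:drift} then give $\Av|g^J|^2\lessapprox\Av|\bar G^J|^2\lessapprox CR$. For any fixed $\omega\in(0,1]$,
\[
\|m\|(|z^J|+|g^J|)\le\omega Q+\frac{|z^J|^2+|g^J|^2}{2\omega}.
\]
So Propositions~\ref{prop:proj} and~\ref{prop:offset} give $\Av\Psi^V\lessapprox C(\omega q+R/\omega)$. A bound of this form now passes to $\Av\|z^V\|^2$ by \eqref{eq:dV}, and then to $\Av\|z^\pi\|^2$ by \eqref{eq:dpi} and Proposition~\ref{prop:policy}. It also passes to $m$, because $\Av\|m\|^2\lessapprox\Av\|\bar\Phi\|^2\le C\,\Av\|z\|^2$. Adding these bounds,
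\[
q\lessapprox C_*(\omega q+R/\omega),
\]
where $C_*\ge1$ depends only on the problem constants. Choose $\omega=1/(2C_*)$ and $\eta=1/(16C_*^2)$. Then
\[
q\lessapprox4C_*^2R=\frac q4+4C_*^2\kappa\sqrt q\le\frac q2+16C_*^4\kappa^2,
\]
so $q\lessapprox32C_*^4\kappa^2$. Since also $\|z\|\le C$, we obtain $\Av\|z\|^2\lessapprox C\min\{\kappa^2,1\}$.

Finally, $V^{\pi_\theta,\mu}$ and $J(\pi_\theta,\mu)$ are Lipschitz in $\mu$ by Lemma~\ref{lem:reg}. Hence $\varepsilon_t^\pi+\varepsilon_t^\mu+\varepsilon_t^V+\varepsilon_t^J\le C\|z_t\|^2$, and the theorem follows. \qed

\section{Proof of Corollary~\ref{cor:mdp}}

In an MDP, Assumption~\ref{as:nu} is trivial and \eqref{eq:herding} holds with $\rho=1$ and $\kappa=0$, so Theorem~\ref{thm:main} applies. Its proof uses only the regularity of $F$ and its mean $\bar F$. Omitting $-\hat V(s)$ affects neither, because $\sum_a\pi_\theta(a\mid s)\nabla_\theta\log\pi_\theta(a\mid s)=0$. \qed

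\section{Proof of Propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:avg}}

Put $\tilde m_t=m_t+\lambda_tu(x_t,s_t)$. Both $\|x_{t+1}-x_t\|$ and $1-\lambda_{t+1}/\lambda_t$ are $\Ocal(\lambda_t)$, and $u$ is regular. Therefore
\[
\dot{\tilde m}_t=\Phi(x_t;s_t,a_t,s_{t+1})-m_t+u(x_t,s_{t+1})-u(x_t,s_t)+\Ocal(\lambda_t).
\]
Thus $\tilde m$ is slow, and \eqref{eq:poisson} gives $\E[\dot{\tilde m}_t\mid\Fcal_t]=\bar\Phi(x_t)-m_t+\Ocal(\lambda_t)$. Let $\tilde d=d+\Ocal(\lambda_t)$ be the block of $\tilde m$ that matches $d$. Using that $w$ is adapted, and then \eqref{eq:parts},
\[
\Av\ip w{\bar D-d}\approx\Av\ip w{\dot{\tilde d}}\approx-\Av\ip{\dot w}{\tilde d}\approx-\Av\ip{\dot w}d.
\]
This is \eqref{eq:key}. Now take $w=d$. Since $\Av\ip{\dot d}d\approx0$, we get $\Av\|d\|^2\approx\Av\ip d{\bar D}\le\frac12\Av\|d\|^2+\frac12\Av\|\bar D\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:policy}}

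Apply \eqref{eq:herding} with $\pi=\pi_{\theta_t}$ and $\pi'=\pi_{\theta_{t+1}}$. The softmax map is Lipschitz, and $\theta\mapsto J(\pi_\theta,\mu)$ has a Lipschitz gradient by Lemma~\ref{lem:reg}. A first-order Taylor expansion, divided by $\lambda_t$, gives
\[
-\dot\ell\le-\rho\bar\alpha\ip{z^\pi}f+C\kappa\bar\alpha\|f\|+\Ocal(\lambda_t).
\]
This implies the first claim. Averaging it and using $\Av\dot\ell\approx0$ and $\Av\|f\|\le\sqrt q$, we get $\Av\ip{z^\pi}f\lessapprox C\kappa\sqrt q$. Since $z^\pi$ is a regular function of $\theta$ alone, $\|\dot z^\pi\|\le C\bar\alpha\|f\|\le C\eta\|f\|$. By \eqref{eq:key},
\[
\Av\Psi^\pi\approx\Av\ip{z^\pi-\dot z^\pi}f\lessapprox C\kappa\sqrt q+C\eta q,
\]
which is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:proj}}

Let $(y,y^\star,d,\bar D,b)$ be any one of
\[
(\hat\mu,\mu^\star,h,\bar H,\bar\xi),\qquad(\hat J,\ell,g^J,\bar G^J,\bar\beta),\qquad(\hat V,V^\star,g^V,\bar G^V,\bar\beta),
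\]
and put $w=y^\star-y$. In the three cases $w$ equals $z^\mu$, $z^J$ and $z^V-c\1$. The target is a regular function of $\theta$ alone and $\bar\alpha\le\eta b$, so $\|\dot y^\star\|\le C\eta b\|m\|$. Since $\dot V^\star\perp\1$, we have $\ip w{\dot y^\star}\le\|z\|\|\dot y^\star\|\le C\eta bQ$ in every case.

The point $y_{t+1}$ is the projection of $y_t+b\lambda_td_t$ onto a closed convex set that contains $y_t^\star$. Hence $\ip{y_t^\star-y_{t+1}}{bd_t-\dot y_t}\le0$. As $y_t^\star-y_{t+1}=w_t+\Ocal(\lambda_t)$, this and \eqref{eq:parts} give
\[
b\,\Av\ip wd\lessapprox\Av\ip w{\dot y}=\Av\ip w{\dot y^\star-\dot w}\approx\Av\ip w{\dot y^\star}\le C\eta bq.
\]
By \eqref{eq:speed} we also have $-\ip{\dot w}d=\ip{\dot y-\dot y^\star}d\le b\|d\|^2+C\eta Q$. The two parts of Proposition~\ref{prop:avg} now give
\[
\Av\ip w{\bar D}\approx\Av\ip{w-\dot w}d\lessapprox b\,\Av\|\bar D\|^2+C\eta q.
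\]
This proves the bounds for $\Psi^\mu$ and $\Psi^J$. For $\Psi^V$, note that $\hat V(s')-\hat V(s)$ has mean zero under the stationary law, so $\ip{\1}{\bar G^V}=\bar G^J/c_J$. Hence $\ip{z^V}{\bar G^V}=\ip w{\bar G^V}+c\,\bar G^J/c_J$. \qed

\subsection{Proof of Proposition~\ref{prop:offset}}

We first show that the projection of $\hat J$ is negligible:
\begin{equation}\label{eq:Jfree}
\dot{\hat J}=\bar\beta g^J+\Ocal(\lambda_t).
\end{equation}
Let $y_t=\hat J_t+g_t^J/(2c_J)$, let $\sigma_t$ be the distance from $y_t$ to $[0,1]$, and let $p_t=2c_J\beta_t\le\lambda_t/4$. Before projection the new iterate is $(1-p_t)\hat J_t+p_ty_t$. The projection therefore adds a correction $\zeta_t$ with $|\zeta_t|\le p_t\sigma_t$. The update rules give
\[
y_{t+1}=(1-\lambda_t+p_t)\,y_t+\big(\tfrac{\lambda_t}2-p_t\big)\hat J_t+\tfrac{\lambda_t}2\,r(s_t,a_t,\hat\mu_t)+\zeta_t.
\]
The first three terms form a convex combination, and $\hat J_t$ and the reward lie in $[0,1]$. So $\sigma_{t+1}\le(1-\lambda_t+2p_t)\sigma_t\le(1-\lambda_t/2)\sigma_t$. Thus $\sigma_t$ decays exponentially in $\sqrt t$, and $|\zeta_t|/\lambda_t\le\sigma_t=\Ocal(\lambda_t)$. This proves \eqref{eq:Jfree}.

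Now substitute $\hat J=\ell-z^J$ in \eqref{eq:Jfree} and apply \eqref{eq:parts}:
\[
\bar\beta\,\Av[c\,g^J]\approx\Av[c\,\dot\ell]-\Av[c\,\dot z^J]\approx\Av\big[(B_V-c)(-\dot\ell)\big]+\Av[\dot c\,z^J].
\]
Since $0\le B_V-c\le2B_V$, Proposition~\ref{prop:policy} shows that the first term on the right is $\lessapprox C\bar\alpha(q+\kappa\sqrt q)\le C\bar\beta R$. By \eqref{eq:speed}, $|\dot c|\le\bar\beta\|m\|\le\|m\|$. Dividing by $\bar\beta$ and using \eqref{eq:key} with $w=c$, we conclude that
\[
\Av[c\,\bar G^J]\approx\Av[c\,g^J]-\Av[\dot c\,g^J]\lessapprox CR+\Av\big[\|m\|(|z^J|+|g^J|)\big],
\]
as claimed. \qed

\section{Proof of Lemmas}\label{app:lemmas}

In this section $\pi=\pi_\theta$, $P=P^{\pi,\hat\mu}$ and $\nu=\nu^{\pi,\hat\mu}$.

\subsection{Proof of Lemma~\ref{lem:reg}}

Sums and products of regular functions are regular. The softmax policy is regular, and so is its score $\nabla_\theta\log\pi(a\mid s)=e_{(s,a)}-\sum_{a'}\pi(a'\mid s)e_{(s,a')}$. By Assumption~\ref{as:lip}, the functions $P$, $\nu$, $r^{\pi,\hat\mu}$, $J(\pi,\hat\mu)$, $\Phi(\cdot\,;s,a,s')$ and $\bar\Phi$ are then regular. The matrix
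\[
N=(I-P+\1\nu^\top)^{-1}=I+\sum_{j\ge1}(P^j-\1\nu^\top)
\]
is bounded by Assumption~\ref{as:erg}. It is Lipschitz because $N(x)-N(x')=N(x)\big(N(x')^{-1}-N(x)^{-1}\big)N(x')$.

Let $\varphi$ be a regular function with values in $\mathbb R^{\Scal}$, and put $\varphi_0=\varphi-\ip\nu\varphi\1$. Then $N\varphi_0=\sum_{j\ge0}P^j\varphi_0$ is regular and satisfies $(I-P)N\varphi_0=\varphi_0$. Taking for $\varphi(s)$ each coordinate of $\E[\Phi(x;s,a,s')\mid s]$ gives $u$ and \eqref{eq:poisson}. Taking $\varphi=r^{\pi,\hat\mu}$ shows that $V^{\pi,\hat\mu}$ is regular and that
\begin{equation}\label{eq:bellman}
(I-P)V^{\pi,\hat\mu}=r^{\pi,\hat\mu}-J(\pi,\hat\mu)\1.
\end{equation}
The gradient $\nabla_\theta J(\pi_\theta,\hat\mu)$ is regular by \eqref{eq:pg}. Composing with the Lipschitz map $\theta\mapsto\mu^\star(\pi_\theta)$ shows that the targets and $z$ are regular. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

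Let $A=\operatorname{diag}(\nu)(I-P)$. For any $v\in\mathbb R^\Scal$,
\begin{equation}\label{eq:dirichlet}
2\ip v{Av}=\sum_{s,s'}\nu(s)P(s,s')\big(v(s)-v(s')\big)^2\ge\|Av\|^2.
\end{equation}
The equality uses stationarity, and the inequality uses Jensen's inequality and $\nu(s)^2\le\nu(s)$. Both hold for every policy in $\Delta_\Acal^\Scal$. By irreducibility the sum is positive when $v$ is non-constant. It is continuous in $(\pi,\hat\mu,v)$, so compactness of $\Delta_\Acal^\Scal\times\Delta_\Scal\times\{v\perp\1:\|v\|=1\}$ gives $\gamma$.

Define remainders $\zeta^\mu,\zeta^J,\zeta^V,\zeta^\pi$ by
\[
\bar H=z^\mu+\zeta^\mu,\qquad\bar G^J=c_J(z^J+\zeta^J),\qquad\bar G^V=Az^V+\zeta^V,\qquad\bar F=z^\pi+\zeta^\pi.
\]
By \eqref{eq:bellman}, $\bar G^V=A(V^{\pi,\hat\mu}-\hat V)+(J(\pi,\hat\mu)-\hat J)\nu$. Also $A\1=0$, and $\bar F$ is unchanged when a constant is added to $\hat V$. With \eqref{eq:pg}, Assumption~\ref{as:nu} and Lemma~\ref{lem:reg}, this gives
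\begin{align*}
\zeta^\mu&=\nu^{\pi,\hat\mu}-\nu^{\pi,\mu^\star}, & \|\zeta^\mu\|&\le\delta\|z^\mu\|,\\
\zeta^J&=J(\pi,\hat\mu)-J(\pi,\mu^\star), & |\zeta^J|&\le C\|z^\mu\|,\\
\zeta^V&=A(V^{\pi,\hat\mu}-V^{\pi,\mu^\star})+(z^J+\zeta^J)\nu, & \|\zeta^V\|&\le C(\|z^\mu\|+|z^J|),\\
\zeta^\pi&=\bar F(\theta,\hat\mu,\Pi_\perp\hat V)-\bar F(\theta,\mu^\star,V^\star), & \|\zeta^\pi\|&\le C(\|z^\mu\|+\|z^V\|).
\end{align*}
The bounds on $|\bar G^J|$ and $\|\bar\Phi\|$ follow at once. Since $\bar\xi$ and $c_J\bar\beta$ are at most $1/2$, inequalities \eqref{eq:dmu}, \eqref{eq:dJ} and \eqref{eq:dpi} follow from the identity
\[
\ip v{v+\zeta}-\tfrac12\|v+\zeta\|^2=\tfrac12\big(\|v\|^2-\|\zeta\|^2\big).
\]
For \eqref{eq:dV}, use $\bar\beta\le1/8$, then \eqref{eq:dirichlet}, then $z^V\perp\1$ and Young's inequality:
\begin{align*}
\Psi^V&\ge\ip{z^V}{Az^V+\zeta^V}-\tfrac14\|Az^V\|^2-\tfrac14\|\zeta^V\|^2\\
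&\ge\tfrac12\ip{z^V}{Az^V}+\ip{z^V}{\zeta^V}-\tfrac14\|\zeta^V\|^2
\ \ge\ \tfrac\gamma4\|z^V\|^2-\big(\tfrac1\gamma+\tfrac14\big)\|\zeta^V\|^2.
\end{align*}
The bound on $\|\zeta^V\|$ completes the proof. \qed

\end{document}
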